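# Beyond the Sphere Rate: Zero-Sum Recombination in Evolution Strategies with Repair by Projection on a High-Dimensional Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic evolution strategies with weighted recombination and repair by projection are analyzed on the problem of minimizing $x_1$ over the cone $x_1\ge\sqrt\xi\,\|(x_2,\dots,x_N)\|$. An approximate analysis by Spettel and Beyer predicts that intermediate recombination converges there at the rate of the sphere model, whatever the value of $\xi$. This paper determines how far other weights can improve that rate as $N\to\infty$, with $\xi$ and the weights fixed. If the weights have a positive sum, no control of the mutation strength and learning rate beats their sphere rate. If they sum to zero and $\xi\ge2$, the optimal rate is exactly $\xi^2(2\xi+1)/(2\xi+2)$ times their sphere rate. No control rule exceeds this value, and a simple adaptive rule comes arbitrarily close to it. Rates refer to reducing the distance to the optimizer by a factor $e^{L}$, where $L\to\infty$ and $L\le\exp(N^{1/10})$. For large $\xi$ and a distance-proportional mutation strength, a gain of order at least $\xi^2$ is also proved on every closed convex cone inside the given one.

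## I. Introduction

A repair operator changes the distribution from which an evolution strategy (ES) selects and recombines. It is therefore natural to ask whether repair can make an ES faster than it is on the unconstrained sphere model, and by how much.

Arnold studied projection for one linear constraint [2] and resampling for a conical constraint [3]. A rigorous Markov chain treatment of the linear constraint with resampling is given in [4]. The closest work is that of Spettel and Beyer [1]. Using approximate mean value equations, they found that the self-adaptive $(\mu/\mu_I,\lambda)$-ES with projection behaves on the cone as it does on the sphere. Its predicted maximal normalized progress is $\mu c_{\mu/\mu,\lambda}^2/2$ for every aperture. Other mutation strength controls were subsequently examined in [5], [6].

Without constraints, the optimal recombination weights for the sphere are known, and they sum to zero [7], [8]. Bounds for arbitrary step-size rules on the sphere appear in [9], and comparison-based algorithms obey general information bounds [10]. Neither kind of bound applies here, because the projection carries information about the position of the optimizer.

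This paper shows that the sum of the weights decides what can be achieved. The rate predicted in [1] cannot be exceeded with intermediate recombination (Theorem 2). With zero-sum weights, the projection acts as a noise filter and gives a speed-up of order $\xi^2$. The optimal factor is determined exactly for fixed $\xi\ge2$ and $N\to\infty$ (Theorem 1). The effect does not need rotational symmetry (Theorem 3).

Several ingredients are borrowed. Zero-sum weights are used in [7], [11], and small learning rates correspond to rescaled mutations [12]. Setting the mutation strength from the sample spread is familiar from estimation-of-distribution algorithms. The use of potential functions follows drift analysis [13].

Sections II and III specify the problem and the algorithm. Section IV treats first a single generation and then entire runs. Section V discusses the results. The longer derivations are in the appendices.

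## II. Optimization Problem

For $N\ge3$, write $\mathbf x=(x_1,\mathbf x_\perp)\in\mathbb R^N$. The problem of [1] is to minimize $f(\mathbf x)=x_1$ over
$$K_\xi=\{\mathbf x:\ x_1\ge\sqrt\xi\,\|\mathbf x_\perp\|\},\qquad \xi>0 .$$
The optimizer is the apex $\mathbf 0$. The sine and cosine of the half-aperture are
$$s=\frac1{\sqrt{1+\xi}},\qquad c=s\sqrt\xi .$$
On $K_\xi$ one has $c\|\mathbf x\|\le f(\mathbf x)\le\|\mathbf x\|$. The cone contains the ball of radius $s$ around $\mathbf e_1$.

The Euclidean projection $\Pi$ onto any closed convex cone $K$ is positively homogeneous and satisfies
$$\langle\Pi\mathbf y-\mathbf y,\mathbf k\rangle\ge0\quad(\mathbf k\in K),\quad\text{with equality for }\mathbf k=\Pi\mathbf y,\tag{1}$$
$$\|\Pi\mathbf y-\Pi\mathbf y'\|^2\le\langle\Pi\mathbf y-\Pi\mathbf y',\mathbf y-\mathbf y'\rangle.\tag{2}$$
In particular, $\Pi$ is 1-Lipschitz. For $K=K_\xi$, put $R=\|\mathbf y_\perp\|>0$ and $u=cy_1+sR$. The formulas of [1, App. A] can then be written as
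$$(\Pi\mathbf y)_1=\max\{y_1,cu,0\},\qquad(\Pi\mathbf y)_\perp=\min\{1,\max\{0,su/R\}\}\,\mathbf y_\perp.\tag{3}$$

## III. Algorithm

Fix weights $w_1\ge\dots\ge w_\lambda$, not all equal, with $\sum_m w_m^2=1$. Their sum is denoted by $w_\Sigma$. The ES starts at a feasible $\mathbf x^{(0)}\ne\mathbf 0$ and stops if the parent reaches $\mathbf 0$.

**Algorithm 1** (one generation, from the parent $\mathbf x$ to $\mathbf x'$).

1. Choose a mutation strength $\sigma>0$ and a learning rate $\eta>0$.
2. Draw independent $\mathbf z_1,\dots,\mathbf z_\lambda\sim\mathcal N(\mathbf 0,\mathbf I)$ and set $\tilde{\mathbf x}_l=\Pi(\mathbf x+\sigma\mathbf z_l)$.
3. Sort the offspring by increasing $f$ to obtain $\tilde{\mathbf x}_{1;\lambda},\dots,\tilde{\mathbf x}_{\lambda;\lambda}$.
4. Set $\mathbf d=\eta\sum_m w_m(\tilde{\mathbf x}_{m;\lambda}-\mathbf x)$ and $\mathbf x'=\Pi(\mathbf x+\mathbf d)$.

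A *control rule* is any way of carrying out Step 1 on the basis of the past. It may be randomized and may know the optimizer.

Intermediate recombination is the case $w_1=\dots=w_\mu=\eta=\mu^{-1/2}$ with all other weights zero. The self-adaptive ES of [1] also uses *log-normal mutation strengths*. This means that $\mathbf z_l$ is replaced by $e^{\tau n_l}\mathbf z_l$, with independent $n_l\sim\mathcal N(0,1)$ and $\tau=O(N^{-1/2})$.

The following rule turns out to be nearly optimal for zero-sum weights. It uses two constants $\gamma,\eta^*$ and the first two offspring before sorting:
$$\sigma'=\gamma\,\frac{\|\tilde{\mathbf x}_1-\tilde{\mathbf x}_2\|}{\sqrt{2N}},\qquad\eta=\frac{\eta^*}{\sqrt N}.\tag{4}$$

## IV. Theoretical Analysis

### A. The Drift Approach

Performance is measured by
$$T_L=\min\{g:\ \|\mathbf x^{(g)}\|\le e^{-L}\|\mathbf x^{(0)}\|\}.$$
A normalized progress rate $\varphi$ corresponds to $T_L\approx NL/\varphi$. Let $E_{m,\lambda}$ be the mean of the $m$-th largest of $\lambda$ independent standard normal variables, and put
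$$e_w=\sum_m w_mE_{m,\lambda}>0,\qquad\varphi_{\rm sph}=\frac{e_w^2}{2}.$$
Then $\varphi_{\rm sph}$ is the maximal normalized progress of these weights on the sphere [7], [8]. For intermediate recombination it equals $\mu c_{\mu/\mu,\lambda}^2/2$.

**Standing assumptions.** Except in Theorem 3, $\xi$, $\lambda$ and the weights are fixed, $N\to\infty$, $L\to\infty$, and $L\le\exp(N^{1/10})$. Error terms may depend on fixed constants, but they are uniform in the state and the control rule. An event is called *overwhelming* if it fails with probability $\exp(-\Omega(N^{1/5}))$. One-generation probabilities and expectations are conditional on the past.

**Lemma 1.** *Let $V(\mathbf x)/\|\mathbf x\|$ lie between two positive constants, let $V(\mathbf 0)=0$, and fix $\varphi,\varepsilon>0$. Suppose that each generation has a random variable $\Delta$ with*
$$\mathrm E\Delta\le(\varphi+o(1))/N,\qquad\mathrm E\Delta^2=o(1/N),$$
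*such that $|\Delta|\le\frac12$ and $V(\mathbf x')\ge(1-\Delta)V(\mathbf x)$ on an overwhelming event. Then $\Pr[T_L\ge(1-\varepsilon)NL/\varphi]\to1$.*

*Proof.* Consider the first $(1-\varepsilon)NL/\varphi$ generations. By a union bound, all their overwhelming events occur with probability tending to one. Each generation then decreases $\ln V$ by at most $\Delta+\Delta^2$.

The sum of the $\Delta^2$ has mean $o(L)$, and the martingale $\sum(\Delta-\mathrm E\Delta)$ has variance $o(L)$. By the inequalities of Markov and Doob, with probability tending to one, $\ln V$ never falls by more than $(1-\varepsilon+o(1))L$ during these generations. Finally, $\ln V-\ln\|\mathbf x\|=O(1)=o(L)$. ∎

Two standard facts about a standard Gaussian vector $\mathbf z$ are used [14].

- **Concentration.** If $h$ is 1-Lipschitz, then $\operatorname{Var}h(\mathbf z)\le1$ and $\mathrm Ee^{a(h-\mathrm Eh)}\le e^{a^2/2}$ for all real $a$. Hence each tail at distance $a$ from the mean has probability at most $e^{-a^2/2}$. Also, the expected maximum of $M$ such variables exceeds their largest mean by at most $\sqrt{2\ln M}$.
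- **Isoperimetry.** Let $\Phi$ be the standard normal distribution function. If $\Pr[\mathbf z\in\mathcal A]\ge\Phi(a)$, then $\Pr[\operatorname{dist}(\mathbf z,\mathcal A)\le b]\ge\Phi(a+b)$ for $b\ge0$.

### B. The Microscopic Aspects

Throughout, $t=\eta\sigma$. The lemmas of this subsection are proved in Appendices A and B.

#### 1) The Gain from Selection

Projection cannot increase the selection differential in any direction.

**Lemma 2.** *For every closed convex cone, every way of ranking the offspring, and every vector $\mathbf v$, the variable*
$$Y_{\mathbf v}=-\frac1\sigma\sum_m w_m\langle\mathbf v,\tilde{\mathbf x}_{m;\lambda}-\mathrm E\tilde{\mathbf x}_1\rangle$$
*satisfies $\mathrm EY_{\mathbf v}\le e_w\|\mathbf v\|$ and $\mathrm EY_{\mathbf v}^2\le\lambda\|\mathbf v\|^2$.*

If $w_\Sigma=0$, the mean displacement caused by repair cancels, and $-\langle\mathbf v,\mathbf d\rangle=tY_{\mathbf v}$.

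#### 2) The Noise in the Step

Now let $K=K_\xi$. After scaling and rotating, $\mathbf x=(1,r,0,\dots,0)$ with $0\le r\le\xi^{-1/2}$. Define
$$\bar r=\sqrt{r^2+\sigma^2N},\qquad\beta=\frac r{\bar r},\qquad\kappa=\min\Big\{1,\ s^2+\frac{cs}{\bar r}\Big\}\in[s^2,1].$$
Let $\mathbf h_l$ consist of the coordinates $3,\dots,N$ of $\mathbf z_l$. Let $\mathcal G$ be the event that, for all $l,k$ and $i=1,2$,
$$|(\mathbf z_l)_i|\le N^{1/10},\qquad|(\tilde{\mathbf x}_l-\mathrm E\tilde{\mathbf x}_l)_i|\le\sigma N^{1/10},\qquad|\langle\mathbf h_l,\mathbf h_k\rangle-N\delta_{lk}|\le N^{3/5}.$$
It is overwhelming by Gaussian concentration and Bernstein's inequality.

**Lemma 3.** *Let $w_\Sigma=0$ and $H=\|(d_3,\dots,d_N)\|$. On $\mathcal G$,*
$$|d_1|+|d_2|=O(tN^{1/10}),\qquad H^2=(1+O(N^{-2/5}))\,\kappa^2t^2N,$$
*and $\|\tilde{\mathbf x}_1-\tilde{\mathbf x}_2\|=(1+o(1))\kappa\sigma\sqrt{2N}$.*

#### 3) The Expected Step

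Put $\omega=\sqrt{1-s^2(1-\beta^2)/2}$ and $\omega_0=\sqrt{1-s^2/2}\le\omega$.

**Lemma 4.** *Let $w_\Sigma=0$. Uniformly over all states with $\kappa\le3/4$,*
$$-\frac{\mathrm Ed_1}{te_w}=c\omega+o(1),\qquad-\frac{\mathrm Ed_2}{te_w}=s\beta\omega+\frac{s\kappa\beta(1-\beta^2)}{2\omega}+o(1).$$

These two lemmas contain the mechanism. For large mutations, projection multiplies the noise by about $s^2=1/(1+\xi)$. The useful component is multiplied only by $c\omega_0$, which is close to one for a narrow cone.

### C. The Evolution Dynamics

#### 1) Weights with Sum Zero

Define
$$\Gamma=\xi^2\omega_0^2=\xi^2\,\frac{2\xi+1}{2\xi+2}.$$

**Theorem 1.** *Let $K=K_\xi$ with $\xi\ge2$, let $w_\Sigma=0$, and fix $\varepsilon\in(0,1)$. Under the standing assumptions, the following holds for all initial points.*

*(a) For every control rule,*
$$\Pr\Big[T_L\ge(1-\varepsilon)\frac{NL}{\Gamma\varphi_{\rm sph}}\Big]\to1.$$

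*(b) There are constants $\gamma,\eta^*$, depending only on $\xi$, $\varepsilon$ and the weights, such that rule (4), started with $e^{-N}\le\sigma^{(0)}\sqrt N/x_1^{(0)}\le1$, achieves*
$$\Pr\Big[T_L\le(1+\varepsilon)\frac{NL}{\Gamma\varphi_{\rm sph}}\Big]\to1.$$

*Proof of (a).* The potential is chosen so that projecting the parent leaves it unchanged. Let $\vartheta=c^2s^2/9$ and
$$F(q)=q^{s^2/2}\quad(\vartheta\le q\le1),\qquad F(q)=c^2+s^2\sqrt q\quad(q\ge1).$$
Extend $F$ to $[0,\vartheta]$ by its tangent at $\vartheta$. Then $F$ is positive, increasing and concave, and $F'$ is Lipschitz. Set $V(\mathbf 0)=0$ and
$$V(\mathbf y)=y_1F\big(\xi\|\mathbf y_\perp\|^2/y_1^2\big)\qquad(y_1>0).$$

For infeasible $\mathbf y$ with $y_1>0$, (3) gives $V(\mathbf y)=cu=V(\Pi\mathbf y)$. On $K_\xi$, the function $V$ is comparable to the norm and has bounded gradient. Thus $V\circ\Pi$ extends $V$ to $\mathbb R^N$, with a Lipschitz constant that depends only on $\xi$. The hypotheses of Lemma 1 are now checked on $\mathcal G$, with $\rho=\sqrt\xi\,r\in[0,1]$.

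*Large steps, $t>N^{-5/6}$.* By Lemma 3, $H=\Omega(N^{-1/3})$ and $|d_1|+|d_2|=O(N^{-2/5}H)$. The Lipschitz property and the concavity of $F$ give
$$\begin{aligned}V(\mathbf x')-V(\mathbf x)&\ge F(\rho^2+\xi H^2)-F(\rho^2)-O(N^{-2/5}H)\\&\ge s^2\big(\sqrt{1+\xi H^2}-1\big)-O(N^{-2/5}H).\end{aligned}$$
The first term is $\Omega(\min\{H,H^2\})$, so the right side is nonnegative for large $N$. Take $\Delta=0$.

*Small steps, $t\le N^{-5/6}$.* Put
$$\ell=\frac{F'(\rho^2)}{F(\rho^2)},\qquad b=2\xi\ell,\qquad\mathbf v=(1-2\rho^2\ell,\ br,\ 0,\dots,0).$$
Expand $V$ to first order in the two variables $y_1$ and $\|\mathbf y_\perp\|^2$. With Lemma 3, this yields
$$\begin{aligned}\frac{V(\mathbf x')}{V(\mathbf x)}&=1+\langle\mathbf v,\mathbf d\rangle+\frac b2H^2+O(d_1^2+d_2^2+H^4)\\&=1+\langle\mathbf v,\mathbf d\rangle+\frac b2\kappa^2t^2N+O(N^{-16/15}).\end{aligned}$$
Take $\Delta=tY_{\mathbf v}-\frac b2\kappa^2t^2N+CN^{-16/15}$ with a sufficiently large constant $C$. Then $\Delta=o(1)$ on $\mathcal G$, and $\mathrm E\Delta^2=O(N^{-4/3})$ by Lemma 2. It remains to show that
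$$a:=\frac{\mathrm EY_{\mathbf v}}{e_w\kappa\sqrt b}\le\sqrt\Gamma+o(1).\tag{5}$$
Indeed, maximizing the resulting quadratic bound over $t$ gives $\mathrm E\Delta\le(\Gamma\varphi_{\rm sph}+o(1))/N$. Three cases are distinguished.

*Case 1: $\rho^2<\vartheta$.* Here $2\rho^2\ell\le s^2$ and $b\ge c^2/\vartheta=9/s^2$. Therefore
$$\frac{\|\mathbf v\|^2}{b\kappa^2}\le\frac1{s^4}\Big(\frac1b+2\rho^2\ell\Big)\le\frac{10}{9s^2}\le\Gamma.$$
The last step holds because $s^2\Gamma=c^4(\xi+\frac12)\ge\frac{10}9$ for $\xi\ge2$. Lemma 2 gives (5).

*Case 2: $\rho^2\ge\vartheta$ and $\kappa>3/4$.* Whenever $\rho^2\ge\vartheta$, one has $\mathbf v/\sqrt b=(c\rho,s,0,\dots,0)$, which has norm at most one. Lemma 2 gives $a\le4/3<\sqrt\Gamma$.

*Case 3: $\rho^2\ge\vartheta$ and $\kappa\le3/4$.* Now $\kappa=s^2+c^2\beta/\rho$. Lemma 4 and $\rho\le1$ give
$$a=\frac{c^2\rho+s^2\beta}{s^2+c^2\beta/\rho}\,\omega+\frac{s^2\beta(1-\beta^2)}{2\omega}+o(1)\le\frac{\xi+\beta}{1+\xi\beta}\,\omega+\frac{s^2\beta}{2\omega_0}+o(1).$$
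For $0\le\beta\le1$,
$$\frac{\xi+\beta}{1+\xi\beta}\le\xi-(\xi-1)\beta,\qquad\omega\le\omega_0+\frac{s^2\beta}{4\omega_0}.$$
Consequently,
$$a\le\xi\omega_0-\frac\beta{\omega_0}\Big[(\xi-1)\omega_0^2-\frac{c^2}4-\frac{s^2}2\Big]+o(1).$$
The bracket is at least $\frac56-\frac12>0$. This proves (5), and Lemma 1 applies. ∎

#### 2) The Adaptive Rule in the Stationary State

*Proof of Theorem 1(b).* Fix a large constant $P$ and set
$$\gamma=\frac1{s^2+cs/P},\qquad\eta^*=\frac{c\,\omega_0e_w}{s^4P}.$$
Let $\nu=\sigma\sqrt N/x_1$. In the normalization $x_1=1$, one has $t=\eta^*\nu/N$. With probability tending to one, $\mathcal G$ holds in all of the $O(NL)$ generations considered.

While $\nu\le P+1$, Lemma 3 gives $\|\mathbf x'-\mathbf x\|\le\|\mathbf d\|=O(\nu N^{-1/2})$ and $\nu'=(1+o(1))\gamma\kappa\nu$. Since $r\le\xi^{-1/2}<3/4$,
$$\gamma\nu\Big(s^2+\frac{cs}{\nu+3/4}\Big)\le\gamma\kappa\nu\le\gamma(s^2\nu+cs).$$
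Both bounds increase with $\nu$. For $\nu\le P-1$, the lower bound is at least $(1+\delta)\nu$ with a constant $\delta>0$. At $\nu=P+1$, the upper bound equals $P+\gamma s^2<P+1$.

Hence $\nu$ grows geometrically, enters $[P-1,P+1]$ within $O(N)$ generations, and stays there. The values of $\nu$ in the initial phase have a bounded sum, so $\ln\|\mathbf x\|$ changes by $o(1)$ during that phase.

In the stationary phase,
$$\kappa=s^2+O(1/P)\le\frac34,\qquad t=(1+O(1/P))\frac{c\,\omega_0e_w}{s^4N}.$$
Since $\|\mathbf x'\|\le\|\mathbf x+\mathbf d\|$, Lemma 3 gives
$$\ln\frac{\|\mathbf x\|}{\|\mathbf x'\|}\ge\Delta-o(1/N),\qquad\Delta:=\frac{-\langle\mathbf x,\mathbf d\rangle-\frac12\kappa^2t^2N}{\|\mathbf x\|^2}.$$
By Lemma 4, $-\mathrm E\langle\mathbf x,\mathbf d\rangle\ge(c\omega_0-o(1))e_wt$. Together with $\|\mathbf x\|^2\le c^{-2}$, this yields
$$\mathrm E\Delta\ge\big(1-O(1/P)-o(1)\big)\frac{c^4\omega_0^2e_w^2}{2s^4N}=\big(1-O(1/P)-o(1)\big)\frac{\Gamma\varphi_{\rm sph}}N.$$

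Moreover, $\mathrm E\Delta^2=O(N^{-2})$. Set $\Delta=0$ whenever $\nu\notin[P-1,P+1]$. The martingale $\sum(\Delta-\mathrm E\Delta)$ then has variance $O(L/N)$ and is $o(L)$ in probability.

Thus, with probability tending to one, $(1+\varepsilon)NL/(\Gamma\varphi_{\rm sph})$ generations decrease $\ln\|\mathbf x\|$ by at least $(1+\varepsilon)(1-O(1/P))L-o(L)$. This exceeds $L$ if $P$ is large enough. ∎

#### 3) Weights with Positive Sum

If $w_\Sigma>0$, the mean displacement caused by repair no longer cancels. Repair that is strong enough to reduce the noise also pushes the parent along the cone axis, and selection cannot compensate for this. Appendix C turns this observation into the following bound.

**Theorem 2.** *Fix $\xi>0$, $\varepsilon\in(0,1)$ and weights with $w_\Sigma>0$. Let $K\supseteq K_\xi$ be any closed convex cone. Under the standing assumptions, for every initial point, control rule and way of ranking the offspring,*
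$$\Pr\Big[T_L\ge(1-\varepsilon)\frac{NL}{\varphi_{\rm sph}}\Big]\to1.$$
*If all weights are nonnegative, this also holds with log-normal mutation strengths.*

#### 4) Finite Dimensions and Other Cones

The next result is derived in Appendix D and involves no limit. Let $M$ be the number of distinct rearrangements of the weight vector, and put
$$\Lambda=\sqrt{2\ln(\lambda N)},\qquad A=(c^3-s)e_w-\frac1N,\qquad B=s^2\sqrt N+s(\Lambda+1)+\sqrt{2\ln M}+2.$$

**Theorem 3.** *Let $K\subseteq K_\xi$ be any nonzero closed convex cone. Let $f(\mathbf x)=x_1$ and $w_\Sigma=0$, and use $\sigma=\|\mathbf x\|/\Lambda$.*

*(a) If $A>0$ and $\eta=\Lambda A/B^2$, then*
$$\mathrm E\|\mathbf x^{(g)}\|^2\le(1-A^2/B^2)^g\,\|\mathbf x^{(0)}\|^2.$$

*(b) If $A>sB$ and $\eta\ge2\Lambda/(A-sB)$, then*
$$\Pr[\mathbf x^{(1)}=\mathbf 0]\ge1-e^{-(A-sB)^2/16}.$$

For fixed $\xi\ge3$ and fixed weights, the normalized rate $NA^2/(2B^2)$ guaranteed by (a) tends to $(c^3-s)^2(1+\xi)^2\varphi_{\rm sph}$. The factor multiplying $\varphi_{\rm sph}$ is asymptotic to $\Gamma$ as $\xi\to\infty$.

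As an example with growing parameters, let $\lambda$ be even. Give the better half of the offspring weight $\lambda^{-1/2}$ and the others weight $-\lambda^{-1/2}$. Comparing the samples in pairs shows $e_w\ge\sqrt{\lambda/\pi}$. Furthermore, $M\le2^\lambda$ and $s\sqrt{2\ln N}\le\frac12+s^2\sqrt N$. For $\xi\ge100$ it follows, with absolute constants, that
$$A=\Omega(\sqrt\lambda),\qquad B=O(\sqrt N/\xi+\sqrt\lambda).$$
The rate per generation in (a) is therefore $\Omega(\min\{1,\lambda\xi^2/N\})$. If $\xi$ and $\lambda\xi^3/N$ both exceed a sufficiently large constant, (b) finds the exact optimizer in one generation with probability $1-e^{-\Omega(\lambda)}$.

## V. Results and Conclusions

For fixed $\xi$ and $N\to\infty$, the value $\mu c_{\mu/\mu,\lambda}^2/2$ predicted in [1] is a rigorous ceiling for intermediate recombination. This covers self-adaptation, cumulative step-size adaptation, and rules that know the optimizer. It is not claimed that the ceiling is attained for every $\xi$.

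The sphere rate is not a limit of repair by projection itself. By the Cauchy–Schwarz inequality, $e_w$ is maximized by Arnold's weights $w_m\propto E_{m,\lambda}$, which sum to zero. For $\xi\ge2$, the supremum of the normalized rate over all control rules and all fixed weights with $w_\Sigma\ge0$ is therefore
$$\xi^2\,\frac{2\xi+1}{2\xi+2}\cdot\frac12\sum_{m=1}^\lambda E_{m,\lambda}^2 .$$

For the parameters $\lambda=10$ and $\xi=20$ used in [1], one has $\Gamma\approx390$. The table gives the resulting limits for $N\to\infty$. They are not estimates for a particular finite dimension.

| Recombination | Sphere rate | Optimal rate on the cone |
|---|---|---|
| Mean of the best 3 | $1.70$ | at most $1.70$ |
| Mean of the best 3 minus mean of all 10 | $2.43$ | $\approx950$ |
| Weights proportional to $E_{m,10}$ | $3.96$ | $\approx1545$ |

The gain does come from selection. With $w_\Sigma=0$ and a uniformly random ranking, $\mathrm E\mathbf d=\mathbf 0$. Then (1) with $\mathbf k=\mathbf x$ gives $\mathrm E\|\mathbf x'\|\ge\|\mathbf x\|$.

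Weights with $w_\Sigma<0$ are degenerate in this respect. Take $\xi\ge2$, $x_1=1$ and $\sigma\sqrt N=2/(cs)$. On $\mathcal G$, the numbers $\langle\mathbf x,\tilde{\mathbf x}_l-\mathbf x\rangle$ agree up to $o(1)$. By (3), they are at least $c^2+1-r^2-o(1)>1$. Hence
$$\|\mathbf x'\|^2\le\|\mathbf x\|^2-2\eta(|w_\Sigma|-o(1))+O(\eta^2)$$
for every ranking. With a small constant $\eta$, such a strategy moves to the apex regardless of the objective.

The theorems concern the class of strategies in Algorithm 1 and convergence to the apex. They do not bound arbitrary algorithms with access to the projection. The exact factor for $\xi<2$ remains open, as do matching lower bounds when $\xi$ or $\lambda$ grows with $N$.

## Appendix A: Derivation of the Selection Bound

This appendix proves Lemma 2. Assume $\|\mathbf v\|=1$. The variables $X_l=-\langle\mathbf v,\tilde{\mathbf x}_l-\mathrm E\tilde{\mathbf x}_l\rangle/\sigma$ are independent, centered, 1-Lipschitz functions of the $\mathbf z_l$. Hence $\mathrm EY_{\mathbf v}^2\le\sum_l\mathrm EX_l^2\le\lambda$.

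For $\mathbf a\in\mathbb R^\lambda$, let
$$\mathcal M(\mathbf a)=\max_\pi\sum_m w_ma_{\pi(m)},$$
where $\pi$ ranges over permutations. The maximum is attained by sorting $\mathbf a$ in decreasing order. For every ranking, $Y_{\mathbf v}\le\mathcal M(\mathbf X)$.

Let $\psi(a)$ be the $\Phi(a)$-quantile of $X_1$. Isoperimetry gives $0\le\psi(a+b)-\psi(a)\le b$ for $b\ge0$. Thus both $\psi(a)$ and $a-\psi(a)$ are nondecreasing. For a standard Gaussian $\mathbf G\in\mathbb R^\lambda$, the coordinatewise image $\psi(\mathbf G)$ has the law of $\mathbf X$. The vectors $\mathbf G$, $\psi(\mathbf G)$ and $\mathbf G-\psi(\mathbf G)$ are sorted by the same permutation, so
$$\mathcal M(\mathbf G)=\mathcal M(\psi(\mathbf G))+\mathcal M(\mathbf G-\psi(\mathbf G)).$$
The last term is a maximum of centered variables and has nonnegative mean. Therefore $\mathrm E\mathcal M(\mathbf X)\le\mathrm E\mathcal M(\mathbf G)=e_w$. ∎

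## Appendix B: Derivation of the Noise and the Expected Step

For one offspring, let $\mathbf y=\mathbf x+\sigma\mathbf z$, with $R$ and $u$ as in (3). Let $\tilde\kappa$ be the factor multiplying $\mathbf y_\perp$ in (3).

*Proof of Lemma 3.* The numbers $R$ and $\bar r$ are the lengths of $(r+\sigma z_2,\sigma\|\mathbf h\|)$ and $(r,\sigma\sqrt N)$. On $\mathcal G$, it follows that
$$|R-\bar r|=O(\sigma N^{1/10})=O(\bar rN^{-2/5}),$$
and therefore
$$\frac{su}R=s^2+\frac{cs(1+\sigma z_1)}R=s^2+(1+O(N^{-2/5}))\frac{cs}{\bar r}+O(N^{-2/5}).$$
Hence $\tilde\kappa=\kappa+O(N^{-2/5})$.

The coordinates $3,\dots,N$ of $\tilde{\mathbf x}_l$ form the vector $\tilde\kappa_l\sigma\mathbf h_l$. The bounds on $\langle\mathbf h_l,\mathbf h_k\rangle$, together with $\sum w_m^2=1$ and $\kappa\ge s^2$, give the formula for $H^2$. Since $w_\Sigma=0$, one may replace $\mathbf x$ by $\mathrm E\tilde{\mathbf x}_1$ in the definition of $\mathbf d$, which gives the bound on $d_1,d_2$. The same computation applies to $\tilde{\mathbf x}_1-\tilde{\mathbf x}_2$. ∎

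*Proof of Lemma 4.* By compactness, it suffices to consider sequences of states along which $\beta$ and $\kappa\le3/4$ converge. The limits are denoted by the same letters. With probability tending to one, $0<\tilde\kappa<1$, and then
$$\tilde x_1=cu,\qquad\tilde x_2=\tilde\kappa(r+\sigma z_2),\qquad\tilde\kappa=su/R.$$
Moreover, $R/\bar r\to1$ in probability, and
$$\frac{R^2-\bar r^2}{2\sigma\bar r}=\beta z_2+\sqrt{1-\beta^2}\;\frac{\|\mathbf z_\perp\|^2-N}{2\sqrt N}.$$

Let $\bar u=c+s\bar r$, so that $s\bar u=\kappa\bar r$. By the central limit theorem, jointly in distribution,
$$\frac{R-\bar r}\sigma\to\zeta:=\beta z_2+\sqrt{\frac{1-\beta^2}2}\,z_0,\qquad\frac{u-\bar u}\sigma\to cz_1+s\zeta=:\omega G.$$
Here $z_0,z_1,z_2$ are independent standard normal variables, and $G$ is standard normal as well. Consequently, $(\tilde x_1-c\bar u)/\sigma\to c\omega G$, and
$$\frac{\tilde x_2-\kappa r}\sigma=\tilde\kappa z_2+\frac rR\cdot\frac{s(u-\bar u)-\kappa(R-\bar r)}\sigma\ \to\ s\beta\omega G+\kappa(z_2-\beta\zeta).$$
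A covariance computation gives
$$\mathrm E[z_2-\beta\zeta\mid G]=\frac{s\beta(1-\beta^2)}{2\omega}\,G.$$

In the limit, the offspring are ranked by independent copies of $G$, which almost surely have no ties. The centering constants cancel because $w_\Sigma=0$. By the continuous mapping theorem, $d_1/t$ and $d_2/t$ converge in distribution to the corresponding weighted sums. Their second moments are at most $\lambda$ by Lemma 2, so their means converge too. The claim follows from $\mathrm E\sum_m w_mG_{m;\lambda}=-e_w$. ∎

## Appendix C: Derivation of the Bound for a Positive Weight Sum

This appendix proves Theorem 2. Fix $\alpha\in(0,\frac12)$ and use the potential $V(\mathbf x)=\|\mathbf x\|+\alpha x_1$. Normalize $\|\mathbf x\|=1$ and put $\mathbf v=\mathbf x+\alpha\mathbf e_1\in K$. For every unit vector $\mathbf k$ with $\mathbf k+\alpha\mathbf e_1\in K$, (1) gives
$$V(\mathbf x')\ge\langle\mathbf k+\alpha\mathbf e_1,\mathbf x'\rangle\ge\langle\mathbf k+\alpha\mathbf e_1,\mathbf x+\mathbf d\rangle.\tag{6}$$

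Write $\tilde{\mathbf x}_l=\mathbf x+\sigma(\mathbf z_l+\mathbf p_l)$. Since $K$ contains $\mathbf x$ and the ball of radius $s$ around $\mathbf e_1$, (1) implies
$$\langle\mathbf v,\mathbf p_l\rangle\ge\alpha s\|\mathbf p_l\|.\tag{7}$$
The step is $\mathbf d=t(\mathbf Z+\mathbf Q)$, where $\mathbf Z=\sum w_m\mathbf z_{m;\lambda}$ and $\mathbf Q=\sum w_m\mathbf p_{m;\lambda}$.

**Claim.** There is a variable $Y$ with $\mathrm EY\le(1+\alpha)e_w+o(1)$ and $\mathrm EY^2=O(1)$ such that the following holds on an overwhelming event:

1. $\|\mathbf Z\|^2=(1+o(1))N$ and $|\langle\mathbf x,\mathbf Z\rangle|+|Y|=O(N^{1/10})$.
2. $\langle\mathbf v,\mathbf d\rangle\ge-tY$.
3. If $\|\mathbf Q\|\ge N^{1/4}$, then $\langle\mathbf v,\mathbf d\rangle\ge-tY+\Omega(tN^{1/4})$.

For a common mutation strength, take $Y=Y_{\mathbf v}$ from Lemma 2. By (7),
$$\langle\mathbf v,\mathbf d\rangle/t=-Y+w_\Sigma\,\mathrm E\langle\mathbf v,\mathbf p_1\rangle\ge-Y+w_\Sigma\,\alpha s\,\mathrm E\|\mathbf p_1\|.$$
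The variables $\langle\mathbf x,\mathbf z_l\rangle$, $\langle\mathbf v,\tilde{\mathbf x}_l\rangle/\sigma$ and $\|\mathbf p_l\|=\operatorname{dist}(\mathbf x+\sigma\mathbf z_l,K)/\sigma$ are 2-Lipschitz in $\mathbf z_l$. On an overwhelming event, all of them are within $N^{1/10}$ of their means, and $|\langle\mathbf z_l,\mathbf z_k\rangle-N\delta_{lk}|\le N^{3/5}$. In particular, $\|\mathbf Q\|\le\sqrt\lambda\,(\mathrm E\|\mathbf p_1\|+N^{1/10})$. The claim follows.

For log-normal mutation strengths and nonnegative weights, replace $\mathbf z_l$ by $e^{\tau n_l}\mathbf z_l$ in the definitions of $\mathbf p_l$ and $\mathbf Z$, and take $Y=-\langle\mathbf v,\mathbf Z\rangle$. Now (7) directly gives $\langle\mathbf v,\mathbf d\rangle/t\ge-Y+\alpha s\|\mathbf Q\|$. The factors $e^{\tau n_l}$ change each $\langle\mathbf v,\mathbf z_l\rangle$ by $O(\tau)$ in $L^2$, which gives the moment bounds. They equal $1+O(N^{-2/5})$ on an overwhelming event, which gives item 1. This proves the claim.

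Two cases are now considered on the overwhelming event. If $\|\mathbf Q\|\ge N^{1/4}$, then (6) with $\mathbf k=\mathbf x$ gives
$$V(\mathbf x')-V(\mathbf x)\ge-tY+\Omega(tN^{1/4}).\tag{8}$$

Otherwise, let $\mathbf d^\circ$ be the component of $\mathbf d$ orthogonal to $\mathbf x$. Its length is $H=(1+o(1))t\sqrt N$, and $|\langle\mathbf x,\mathbf d\rangle|\le H$. Put
$$\theta=\min\{H,N^{-1/4}\},\qquad\mathbf k=\sqrt{1-\theta^2}\,\mathbf x+\theta\,\mathbf d^\circ/H.$$
For large $N$, one has $\theta\le\alpha s$, so $\mathbf k+\alpha\mathbf e_1\in K$. Then (6) gives
$$\begin{aligned}V(\mathbf x')-V(\mathbf x)&\ge\langle\mathbf v,\mathbf d\rangle+\theta H-\big(1-\sqrt{1-\theta^2}\big)(1+H)\\&\ge-tY+\big(\tfrac12-o(1)\big)\min\{t^2N,\ tN^{1/4}\}.\end{aligned}\tag{9}$$

If $t>N^{-5/6}$, the right sides of (8) and (9) are at least $t\,(\Omega(N^{1/6})-O(N^{1/10}))\ge0$. Take $\Delta=0$.

If $t\le N^{-5/6}$, both are at least $-tY+(\frac12-\delta_N)t^2N$ for a deterministic $\delta_N\to0$. Take
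$$\Delta=\frac{tY-(\frac12-\delta_N)t^2N}{V(\mathbf x)}.$$
Then $\Delta=o(1)$ on the overwhelming event, $\mathrm E\Delta^2=O(N^{-4/3})$, and
$$\mathrm E\Delta\le\Big(\frac{(1+\alpha)^2}{1-\alpha}+o(1)\Big)\frac{\varphi_{\rm sph}}N.$$
Choosing $\alpha$ small in terms of $\varepsilon$ and applying Lemma 1 completes the proof. ∎

## Appendix D: Derivation of the Finite-Dimensional Bounds

This appendix proves Theorem 3. Normalize $\|\mathbf x\|=1$, so that $x_1\ge c$, $\|\mathbf x_\perp\|\le s$ and $t=\eta/\Lambda$. Then $\mathbf d=t\mathbf D$, where
$$\mathbf D=\sum_m w_m\Pi(\Lambda\mathbf x+\mathbf z_{m;\lambda}).$$

*The expected step.* Let $\mathbf y'=\mathbf y+a\mathbf e_1$ with $a>0$. By (2),
$$a\big((\Pi\mathbf y')_1-(\Pi\mathbf y)_1\big)\ge\|\Pi\mathbf y'-\Pi\mathbf y\|^2.$$
If $\Pi\mathbf y\ne\mathbf 0$, then (1) with $\mathbf k=\Pi\mathbf y/\|\Pi\mathbf y\|$ gives $\|\Pi\mathbf y'\|\ge\langle\mathbf k,\mathbf y'\rangle\ge\|\Pi\mathbf y\|+ca$.

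It follows that $X(\mathbf z)=(\Pi(\Lambda\mathbf x+\mathbf z))_1$ is nondecreasing in $z_1$, with slope at least $c^2$ wherever the projection is nonzero. By (1), the projection is nonzero if $\Lambda+\langle\mathbf x,\mathbf z\rangle>0$. Put $J=\max\{0,-\Lambda-\langle\mathbf x,\mathbf z\rangle\}$. Since $x_1\ge c^2$, the function $X-J-c^2z_1$ is nondecreasing in $z_1$ everywhere. So is its conditional mean given $z_1$.

With $\mathcal M$ from Appendix A, $-D_1=\mathcal M(-X(\mathbf z_1),\dots,-X(\mathbf z_\lambda))$. Bound this maximum from below by the permutation that sorts the first coordinates $(\mathbf z_l)_1$ increasingly, and condition on these coordinates. The monotone function above contributes a nonnegative amount, because the weights are nonincreasing and sum to zero. Therefore
$$-\mathrm ED_1\ge c^2e_w-\lambda\,\mathrm EJ\ge c^2e_w-\lambda e^{-\Lambda^2/2}=c^2e_w-\frac1N.\tag{10}$$
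Lemma 2 with $\mathbf v=(0,-\mathbf x_\perp)$ gives $\mathrm E\langle\mathbf x_\perp,\mathbf D_\perp\rangle\le se_w$. Hence $-\mathrm E\langle\mathbf x,\mathbf D\rangle\ge A$.

*The noise.* By the equality case of (1),
$$\|\Pi(\Lambda\mathbf x+\mathbf z)\|\le\Lambda+|z_1|+s\|\mathbf z_\perp\|.$$
The transverse part of the projection has at most $s$ times this length, and $\operatorname{Var}X\le1$. The trace of the covariance of $\Pi(\Lambda\mathbf x+\mathbf z)$ is thus at most $B_0^2$, where $B_0=1+s(\Lambda+1+s\sqrt N)$.

For each fixed rearrangement $w'$ of the weights, consider $\|\sum_l w'_l\Pi(\Lambda\mathbf x+\mathbf z_l)\|$. Its mean is at most $B_0$, by independence and $w_\Sigma=0$. It is also 1-Lipschitz in $(\mathbf z_1,\dots,\mathbf z_\lambda)$. The maximum $D^*$ of these $M$ variables satisfies
$$\|\mathbf D\|\le D^*,\qquad\mathrm ED^*\le B_0+\sqrt{2\ln M}=B-1,\qquad\operatorname{Var}D^*\le1.$$
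Hence $\mathrm E\|\mathbf D\|^2\le B^2$.

*Part (a).* One has $\mathrm E\|\mathbf x'\|^2\le\mathrm E\|\mathbf x+t\mathbf D\|^2\le1-2tA+t^2B^2$. Insert $t=A/B^2$ and iterate.

*Part (b).* The variable $U=-cD_1-sD^*$ is Lipschitz with constant $c+s\le\sqrt2$. By (10), its mean is at least $A-sB$. Thus $U\ge(A-sB)/2$, except with probability at most $e^{-(A-sB)^2/16}$. In that case $D_1<0$, and every unit vector $\mathbf k\in K$ satisfies
$$\langle\mathbf k,\mathbf x+t\mathbf D\rangle\le1-tU\le0.$$
The equality case of (1) then forces $\mathbf x'=\mathbf 0$. ∎
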